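# A Sharp Tractability Threshold for Multi-Step Model-Agnostic Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard convergence theory for $N$-step model-agnostic meta-learning (MAML) with nonconvex losses requires an inner stepsize $\alpha$ of order $1/N$. We determine when this restriction can be removed. Let $\sigma$ measure the disagreement between task gradients, let $\rho$ be the Lipschitz constant of the Hessians, and let $\epsilon$ be the target accuracy. We show that there is a critical adaptation horizon
$$T_*=\frac1\sigma\sqrt{\frac\epsilon\rho}\,\log\frac\sigma\epsilon ,$$
which does not involve the smoothness constant of the losses. When $\alpha N\le cT_*$, a combination of joint training and meta-gradient steps finds an $\epsilon$-stationary point at a cost linear in $N$, even with a constant inner stepsize. When $\alpha N\ge CT_*$, every randomized algorithm needs exponentially many queries, even for two tasks in $\mathbb R^5$ with exact derivatives. In particular, with unit constants, a constant inner stepsize and polynomially small $\epsilon$, the complexity jumps from $O(N/\epsilon^2)$ to $2^{\Theta(N)}$ when $\sigma$ increases by a constant factor.

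## 1. Introduction

MAML (Finn et al., 2017) learns an initialization from which gradient descent adapts well to each task in a family. Its inner stage takes $N$ steps of size $\alpha$ on each task, and its outer stage minimizes the average loss after adaptation. We call $T=\alpha N$ the *adaptation horizon*.

For nonconvex $L$-smooth losses, Fallah et al. (2020) proved convergence when $N=1$. Ji, Yang and Liang (2022) handled every $N$ under the condition $(1+\alpha L)^{2N}<2$, and suggested that $\alpha$ has to scale as $1/N$. This condition forces $T<1/L$, so the whole inner stage is no longer than one ordinary gradient step. It excludes the long inner stages that motivate taking many steps.

Long inner stages can make the meta gradient exponentially large. That alone does not make the problem hard, since an algorithm might avoid the unstable region. For example, a minimizer of a single task is stationary for its meta objective for every $N$. The question is whether disagreement between tasks can drive *every* stationary point into the unstable region, and how much disagreement this takes. *This paper determines that amount up to a constant factor.*

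### 1.1 Main Contributions

**An efficient algorithm below $T_*$.** For $T\le cT_*$ and $N\ge\log(\sigma/\epsilon)$, we find an $\epsilon$-stationary point with $O(N+N\Delta/(\alpha\epsilon^2))$ queries, where $\Delta$ is the initial gap (Theorem 4). For $\alpha=1/L$, this is the rate of ordinary gradient descent times the cost of one meta gradient. There is no restriction on $\alpha LN$.

**An exponential lower bound above $T_*$.** For $T\ge CT_*$, we prove an exponential lower bound against all algorithms (Theorem 7). It needs only two tasks, five dimensions and no noise.

**A phase transition.** Take $L=\rho=\Delta=\alpha=1$ and $e^{-cN}\le\epsilon\le N^{-C}$. Corollary 8 gives the following dichotomy.

| Task heterogeneity | Query complexity |
|---|---|
| $\sigma\le c\sqrt\epsilon\,\log(1/\epsilon)/N$ | $O(N/\epsilon^2)$ |
| $\sigma\ge C\sqrt\epsilon\,\log(1/\epsilon)/N$ | $2^{\Theta(N)}$ |

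### 1.2 Related Work

**Optimization theory for meta-learning.** The closest work is Ji, Yang and Liang (2022), whose smoothness computation we reuse. Ji et al. (2020) also take $\alpha=O(1/N)$ for nonconvex adaptation of part of the parameters. Rajeswaran et al. (2019), Mishchenko et al. (2023) and Chayti and Jaggi (2024) replace the unrolled inner stage by a regularized inner problem, which changes the objective. Gao and Sener (2020) compare the optimization costs of MAML and joint training. Abbas et al. (2022) note that stationary points of a single task remain stationary for its meta objective.

**Instability of unrolling.** Metz et al. (2019) describe exploding gradients and near-discontinuities of unrolled objectives between basins of attraction. Our hard instance uses this kind of instability. Zhang et al. (2026) bound the errors of approximate meta gradients by quantities of order $(1+\alpha L)^N$. These results concern the gradient and its estimators. To our knowledge, no threshold for the tractability of the optimization problem itself was known.

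**Lower bounds for stationary points.** Carmon et al. (2020) prove lower bounds in high dimension. Vavasis (1993), Bubeck and Mikulincer (2020) and Hollender and Zampetakis (2023) prove lower bounds in the plane by hiding a long descending path. Lemma 9 is a version of their idea. The new part of our construction forces every stationary point of a MAML objective to solve an exponentially fine problem of this type.

## 2. Problem Setup

### 2.1 Meta Objective and Basic Assumptions

There are finitely many losses $l_i:\mathbb R^d\to\mathbb R$ with a known distribution on the index $i$. Define
$$l=\mathbb E_i l_i,\qquad \Phi_i(w)=w-\alpha\nabla l_i(w),\qquad \Phi(w)=w-\alpha\nabla l(w).$$
The meta objective is $\mathcal L=\mathbb E_i\mathcal L_i$, where $\mathcal L_i=l_i\circ\Phi_i^N$. By the chain rule,
$$\nabla\mathcal L_i(w)=\prod_{j=0}^{N-1}\big(I-\alpha\nabla^2l_i(\Phi_i^jw)\big)\,\nabla l_i(\Phi_i^Nw).\tag{1}$$

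**Assumption 1.** Each $l_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $0<\alpha\le1/L$.

**Assumption 2.** For all $i$ and $w$, $\|\nabla l_i(w)-\nabla l(w)\|\le\sigma$.

**Assumption 3.** A point $w_{\rm in}$ is given with $\mathbb E_i[l_i(w_{\rm in})-\inf l_i]\le\Delta$.

Such instances satisfy the assumptions on the losses in Ji, Yang and Liang (2022). This holds in their resampling case without data noise, and in their finite-sum case with equal support and query losses. Our lower bound therefore applies to both.

### 2.2 Query Complexity

A query names one point for each task, and returns the value, gradient and Hessian of each loss at its point. Let $\mathsf Q$ be the least number of queries with which a randomized algorithm finds $w$ with $\|\nabla\mathcal L(w)\|\le\epsilon$, with probability at least $1/2$, on every instance in every dimension. Since $\sigma$ is only an upper bound, $\mathsf Q$ is nondecreasing in $\sigma$. Write
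$$R=\frac\sigma\epsilon,\qquad \lambda=\sigma\sqrt{\frac\rho\epsilon},\qquad T_*=\frac{\log R}{\lambda}.$$
The letters $c$, $C$ and $R_0$ denote positive absolute constants.

For $A,\tau>0$, the change of units
$$l_i(w)\mapsto A^2\tau\, l_i\big(w/(A\tau)\big),\qquad\alpha\mapsto\tau\alpha\tag{2}$$
maps inner paths to inner paths. It multiplies $\sigma$ and $\epsilon$ by $A$, $L$ by $1/\tau$, $\rho$ by $1/(A\tau^2)$, and $\Delta$ by $A^2\tau$.

Gradient descent on $\mathcal L$ gives a baseline for every horizon.

**Proposition 1.** *We have* $\mathsf Q\le(N+1)\big(1+2e^{2LT}(L+\rho T\sqrt{2L\Delta})\Delta/\epsilon^2\big)$.

## 3. Complexity Below the Critical Horizon

In this section $R\ge R_0$, $N\ge\log R$ and $T\le10^{-3}T_*$. Put $\delta=1/R$. By (2), we may work in units where
$$\rho=1,\qquad\sigma=\delta,\qquad\epsilon=\delta^2,\qquad T\le10^{-3}\log(1/\delta),\qquad\alpha\le10^{-3}.\tag{3}$$
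We may also enlarge $L$ to $1/\alpha$.

### 3.1 Challenges and Algorithm

The inner paths are stable near a local minimizer of $l$. However, descent on $\mathcal L$ can move the initialization uphill on $l$ while the adapted parameters hardly change. It may then reach a region of strong negative curvature. Restarting at the same minimizer would lose the progress made.

We instead control the two ends of the path of gradient descent on $l$, and show that this controls the whole path. For a point $w$, write
$$w_j=\Phi^j(w),\qquad g_j=\|\nabla l(w_j)\|,\qquad \mu(w)=\max\{0,-\lambda_{\min}(\nabla^2l(w))\},\qquad \nu=\delta^{1/4}.$$

The routine $\mathrm{Settle}(z)$ is the usual search for a second-order stationary point of $l$. It repeats the following rule:

- If $\mu(z)>\nu$, replace $z$ by $z+\nu e$, where $e$ is a unit eigenvector for the least eigenvalue and $\langle\nabla l(z),e\rangle\le0$.
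- Otherwise, if $\|\nabla l(z)\|>\delta$, replace $z$ by $\Phi(z)$.
- Otherwise, return $z$.

**Algorithm 1.** Set $w\leftarrow\mathrm{Settle}(w_{\rm in})$. Repeatedly carry out the first instruction that applies.

1. *Restart.* If $g_{2N}>\nu^2$ or $\mu(w_{2N})>\nu$, set $w\leftarrow\mathrm{Settle}(w_{2N})$.
2. *Joint step.* If $g_0>100$, set $w\leftarrow w_1$.
3. *Meta step.* If $\|\nabla\mathcal L(w)\|>\delta^2$, set $w\leftarrow w-h\nabla\mathcal L(w)/\|\nabla\mathcal L(w)\|$, where $h=\alpha\delta^2/5$.
4. Return $w$.

### 3.2 Properties of Meta Gradient

Call $w$ *anchored* if
$$\max_{j\le2N}g_j\le102,\qquad g_{2N}\le2\nu^2,\qquad\mu(w_{2N})\le2\nu .$$
A path that slows down this much in a short time can meet only a little negative curvature.

**Proposition 2.** *If $w$ is anchored, then:*

- *(a) $g_j\le g_0+\nu$ for $j\le2N$;*
- *(b) $g_{2N}/2\le g_j\le\delta^{1/25}$ for $N\le j\le2N$;*
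- *(c) $\alpha\sum_{j=0}^{2N}\mu(w_j)\le1/4$.*

Consequently, the meta gradient has no exponential sensitivity near an anchored point.

**Proposition 3.** *Let $w$ be anchored. On the ball of radius $\delta$ about $w$, the maps $\Phi^j$ and $\Phi_i^j$ are $2$-Lipschitz for $j\le2N$, and $\nabla\mathcal L$ is $(5/\alpha)$-Lipschitz. Moreover, $\mathcal L(w)\ge l(w_N)-T\delta/16$.*

### 3.3 Main Convergence Result

**Theorem 4.** *Suppose that Assumptions 1–3 hold, $R\ge R_0$, $N\ge\log R$ and $\alpha N\le10^{-3}T_*$. Then Algorithm 1, run in the units (3), returns an $\epsilon$-stationary point of $\mathcal L$ after*
$$O\Big(N+\frac{N\Delta}{\alpha\epsilon^2}\Big)$$
*queries.*

If $N<\log R$, then $e^{2LT}\le R^2$, so Proposition 1 is already polynomial. Hence the complexity is polynomial throughout the region $R\ge R_0$, $T\le10^{-3}T_*$.

## 4. Complexity Above the Critical Horizon

### 4.1 Construction

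Fix a smooth odd function $\vartheta$ that is concave on $[0,\infty)$, with $\vartheta(t)=t$ on $[0,1/2]$ and $\vartheta=1$ on $[2,\infty)$. Fix a small absolute constant $c_0$. Take $\delta\le\delta_0$ and $k\ge k_0$, where $\delta_0$ is small and $k_0$ is large in terms of $c_0$. Until we rescale, the parameters are
$$T=10\log\tfrac1\delta,\quad \alpha\le\tfrac1k,\quad\Gamma=\delta^{-c_0},\quad H=10\log\Gamma,\quad\kappa=\Gamma^{-12},\quad\eta=\Gamma^{1-k/4}.$$

We use four smooth functions of one variable.

- $V(0)=0$ and $V'=\vartheta$.
- $v(t)=\vartheta(t)$ for $t\le0$, and $v(t)=\Gamma\vartheta(t/\Gamma)$ for $t\ge0$. Thus $v=\vartheta$ on $(-\infty,1/2]$ and $\vartheta'\le v'\le1$.
- $U$ is even and $U(4\Gamma)=0$. On $[0,\Gamma]$, $U'(s)=-\Gamma\vartheta(ks/\Gamma)$. On $[\Gamma,\infty)$, $U'(s)=-v(4\Gamma-s)$.
- $a$ takes values in $[0,1]$, vanishes outside $[3,H+7]$, equals $1$ on $[5,H+5]$, and is nondecreasing on $[3,5]$. It satisfies $|a'|\le1$, and its second and third derivatives are $O(1)$.

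Define
$$W_\pm(r,s,y)=V(r)+U(s)-\tfrac12a(r)\vartheta(y)^2+\tfrac12\kappa y^2\mp\delta\, b(r,s)\,\vartheta(y),$$
where $b(r,s)=25+\vartheta(r)+\vartheta(4\Gamma-|s|)$. Let $P_\pm(r,s,y)$ be the value of $W_\pm$ after $N$ gradient steps on $W_\pm$ from $(r,s,y)$.

The two tasks are pushed in opposite directions along $y$, and their total loss falls as they separate. The coordinates $r$ and $s$ act as clocks that roll into wells, and the push is stronger on the upper side of each well. The meta objective therefore rewards a late arrival.

This reward first draws $r$ above the support of $a$, where negative curvature amplifies the separation by a power of $\Gamma$. The amplified reward then draws $s$ up a steep hill to its top at $s=0$, which has curvature $-k$.

### 4.2 Properties of Meta Gradient

The next proposition makes this description precise. The two tasks may start at different values of $s$.

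**Proposition 5.** *Suppose that*
$$\big\|\nabla_{r,y}\big[P_+(r,s^+,y)+P_-(r,s^-,y)\big]\big\|\le\delta^2.\tag{4}$$
*For either sign, if $|s^\pm|\ge\eta/2$, then*
$$\operatorname{sign}(s^\pm)\,\partial_sP_\pm(r,s^\pm,y)\ge\delta^2\max\Big\{1,\frac1{k|s^\pm|}\Big\}.$$

We now displace the hilltop of one task by an exponentially small amount that depends on a new variable $x\in\mathbb R^2$. Let $\psi:\mathbb R^2\to[0,1]$ be the random function of Lemma 9 in the appendix, with $M=\lfloor\Gamma^{c_1k}\rfloor$. Put
$$G=\eta e^{k\psi},\qquad\beta=\Gamma^{-k/8},\qquad \mathbf n=\frac{(-\nabla G,1)}{\sqrt{1+\|\nabla G\|^2}}.$$
For a small absolute constant $c_1$, the function $G$ and its first four derivatives are bounded by $\beta$. Also, $k\Gamma^2\beta\le\min\{\delta^3,M^{-10}\}$.

Define $\Theta:\mathbb R^2\times\mathbb R\to\mathbb R^3$ by
$$\Theta(\xi,u)=(\xi,G(\xi)+u)+16\Gamma\,\vartheta\big(u/(16\Gamma)\big)\big(\mathbf n(\xi)-(0,0,1)\big).$$
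This map is within $O(\Gamma\beta)$ of the identity in the $C^3$ norm. So it is a diffeomorphism, and its inverse $(x,s)\mapsto(\xi,u)$ satisfies the same bound. The two equally likely tasks on $\mathbb R^5$ are
$$l_+=W_+(r,s,y)+c_2\delta^2\sqrt{1+\|x\|^2},\qquad l_-=W_-(r,u(x,s),y).\tag{5}$$
Here $c_2=c_\psi/11$, where $c_\psi\in(0,1)$ is the constant in Lemma 9. The initial point has $x=0$, $r=y=0$ and $s=4\Gamma$.

**Proposition 6.** *For an absolute constant $C_1\ge1$, the losses (5) admit the constants*
$$L=C_1k,\qquad\rho=C_1(1+k^2/\Gamma),\qquad\sigma=C_1\delta,\qquad\Delta=\delta .$$
*If $\|\nabla\mathcal L(x,r,s,y)\|\le c_2\delta^2/8$, then $\xi=\xi(x,s)$ satisfies $\|\xi\|\le1$ and $\|\nabla\psi(\xi)\|<c_\psi$.*

### 4.3 Main Complexity Results

We return to general parameters.

**Theorem 7.** *Suppose that $\alpha\le1/L$, $R\ge R_0$, $\Delta\ge R\sigma^2T$, $LT\ge C\log R$ and $T\ge CT_*$. Then*
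$$\mathsf Q\ge\exp\big(c\,T\min\{L,\lambda R^{c}\}\big).$$
*The bound holds for two smooth tasks in $\mathbb R^5$, even if queries return derivatives of all orders.*

The condition $LT\ge C\log R$ only excludes cases in which Proposition 1 is polynomial.

Fix $L,\rho,\sigma>0$ and $\epsilon\le\sigma/R_0$. Theorem 7 then gives the lower bound $e^{\Omega(\alpha N)}$ with $\Delta=O(\alpha N)$. Together with Proposition 1, it shows that a query bound polynomial in $N$ and $\Delta$ exists exactly when $\alpha=O(\log N/N)$. Thus, at fixed heterogeneity and accuracy, the stepsize rule of Ji, Yang and Liang is necessary for every algorithm, up to a logarithm.

Combining Theorems 4 and 7 gives the phase transition.

**Corollary 8.** *Let $L=\rho=\Delta=\alpha=1$, $N\ge C$ and $e^{-cN}\le\epsilon\le N^{-C}$. Put $\sigma_*=\sqrt\epsilon\,\log(1/\epsilon)/N$. Then*
$$\mathsf Q=O(N/\epsilon^2)\ \text{ if }\sigma\le c\sigma_*,\qquad\qquad \mathsf Q=2^{\Theta(N)}\ \text{ if }\sigma\ge C\sigma_* .$$

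## 5. Proofs of Main Results

Section 5.1 proves the upper bounds, and Section 5.2 proves the lower bound.

### 5.1 Proofs for Sections 2 and 3

#### Proof of Proposition 1

Suppose that the $j$-th matrix factor in (1) has norm at most $\Lambda_j$ at both $w$ and $w'$, where $\Lambda_j\ge1$ and $\prod_j\Lambda_j\le\Lambda$. Suppose also that the two inner paths stay within $\Lambda\|w-w'\|$ of each other. Replacing one factor at a time, as in Ji, Yang and Liang (2022), gives
$$\|\nabla\mathcal L_i(w)-\nabla\mathcal L_i(w')\|\le\Lambda^2\big(L+\rho T\|\nabla l_i(\Phi_i^Nw)\|\big)\|w-w'\|.\tag{6}$$
This always applies with $\Lambda=e^{LT}$.

We have $\mathcal L\le l$ and $\|\nabla l_i\|^2\le2L(l_i-\inf l_i)$. Hence $\mathbb E_i\|\nabla l_i(\Phi_i^Nw)\|\le\sqrt{2L\Delta}$ whenever $\mathcal L(w)\le\mathcal L(w_{\rm in})$. Put $L'=e^{2LT}(L+\rho T\sqrt{2L\Delta})$. Gradient descent with stepsize $1/L'$ decreases $\mathcal L$ by at least $\epsilon^2/(2L')$ per step until it is $\epsilon$-stationary. The total decrease is at most $\Delta$, and each meta gradient costs $N+1$ queries. ∎

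#### Proof of Proposition 2

We have $\nabla l(w_{j+1})=J_j\nabla l(w_j)$ for the symmetric matrix
$$J_j=I-\alpha\int_0^1\nabla^2l\big(w_j+t(w_{j+1}-w_j)\big)\,dt .$$
Since $\rho=1$, we have $\|J_j-J_{j+1}\|\le\alpha^2(g_j+g_{j+1})/2$. By symmetry,
$$g_{j+1}^2=\langle\nabla l(w_j),J_j\nabla l(w_{j+1})\rangle\le g_j\big(g_{j+2}+\|J_j-J_{j+1}\|g_{j+1}\big).$$
So the ratios $\varrho_j=g_{j+1}/g_j$, where defined, satisfy
$$\varrho_j\le\varrho_{j+1}+\alpha^2(g_j+g_{j+1})/2.\tag{7}$$

Put $\theta=1-(2\nu)^{1/(2N)}$. Since $N\ge\log(1/\delta)$ and $\delta$ is small, $\theta\ge\log(1/\delta)/(10N)$. By (3), $\alpha/\theta\le10^{-2}$. We claim that
$$g_j\le g_0(1-\theta/2)^j+\nu\qquad(j\le2N).\tag{8}$$

This is clear if every $g_j\le\nu$. Otherwise, let $m$ be the last index with $g_m>\nu$. Since $g_{2N}/g_m\le2\nu$, some $m'\in[m,2N)$ has $g_{m'}>0$ and $\varrho_{m'}\le1-\theta$. All earlier $g_j$ are positive, because a zero gradient stays zero.

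We argue by backward induction. Suppose that $\varrho_i\le1-\theta/2$ for $j<i\le m'$. Then $\sum_{i=j}^{m'}g_i\le102(1+2/\theta)\le306/\theta$. By (7),
$$\varrho_j\le1-\theta+306(\alpha/\theta)^2\theta\le1-\theta/2 .$$
This proves (8) for $j\le m$. For $j>m$, it follows from $g_j\le\nu$.

Part (a) follows from (8). So does the upper bound in (b), since $(1-\theta/2)^N\le\delta^{1/20}$. The function $\mu$ is $1$-Lipschitz, so
$$\mu(w_j)\le2\nu+\alpha\sum_{i=j}^{2N-1}g_i\le2\nu(1+T)+204\frac\alpha\theta(1-\theta/2)^j .$$
Summing gives $\alpha\sum_j\mu(w_j)\le6\nu T(1+T)+408(\alpha/\theta)^2\le1/4$, which is (c).

Finally, $\|J_j\|\le1+\alpha\mu(w_j)+\alpha^2g_j$. The product of these bounds over $N\le j<2N$ is at most $2$. This gives the lower bound in (b). ∎

#### Proof of Proposition 3

The function $l_i-l$ has gradient bounded by $\delta$ and a $2$-Lipschitz Hessian. A central difference with step $t$ gives $\|\nabla^2(l_i-l)\|\le\delta/t+t$, which is $2\sqrt\delta$ at $t=\sqrt\delta$.

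On the ball of radius $\nu$ about $w_j$, the Hessians of $l$ and of every $l_i$ therefore lie between $-m_jI$ and $I/\alpha$, where $m_j=\mu(w_j)+\nu+2\sqrt\delta$. Thus $\Phi$ and $\Phi_i$ are $(1+\alpha m_j)$-Lipschitz there. Proposition 2(c) gives $\prod_{j\le2N}(1+\alpha m_j)\le2$.

For $\|w'-w\|\le\delta$, induction on $j\le2N$ now gives
$$\|\Phi_i^jw'-w_j\|\le2\|w'-w\|+2\alpha j\delta\le\nu,\tag{9}$$
and likewise for $\Phi^j$. All these paths stay in the balls, so the iterated maps are $2$-Lipschitz.

Apply (6) with $\Lambda=2$. By (9),
$$\|\nabla l_i(\Phi_i^Nw')\|\le\delta^{1/25}+\delta+2\delta(1+T)/\alpha .$$
For small $\delta$, the Lipschitz constant in (6) is therefore at most $5/\alpha$.

Finally, $m_N\le1$, since $\mu(w_N)\le2\nu+T\delta^{1/25}$. Taylor's formula and (9) give
$$\mathcal L_i(w)\ge l_i(w_N)-2T\delta(g_N+\delta)-2T^2\delta^2\ge l_i(w_N)-T\delta/16 .$$
Averaging over $i$ completes the proof. ∎

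#### Proof of Theorem 4

A curvature step of Settle decreases $l$ by at least $\nu^3/3$. A gradient step decreases it by at least $\alpha\delta^2/2$. The output of Settle is anchored: induction along its path gives $g_j\le(1+3\alpha\nu)^j\delta\le2\delta$ and $\mu(w_j)\le\nu+4T\delta\le2\nu$.

Define
$$\Psi=\mathcal L+\gamma l,\qquad\gamma=\delta^2/404 .$$
We show that each of instructions 1–3 keeps $w$ anchored and decreases $\Psi$ by at least $\alpha\delta^4/20$.

*Restart.* Let $z=\mathrm{Settle}(w_{2N})$ and $D=l(w_N)-l(z)$. If $g_{2N}>\nu^2$, Proposition 2(b) gives $D\ge\frac\alpha2\sum_{j=N}^{2N-1}g_j^2\ge T\delta/8$. If $\mu(w_{2N})>\nu$, then $D\ge\nu^3/3\ge T\delta/8$. Using $\mathcal L(z)\le l(z)\le l(w)$ and Proposition 3, we get
$$\Psi(z)\le l(w_N)-D+\gamma l(w)\le\Psi(w)-D/2 .$$
This call to Settle takes at most $2D/(\alpha\delta^2)$ steps.

*Joint step.* No restart was triggered, so $g_{2N+1}\le2g_{2N}\le2\nu^2$ and $\mu(w_{2N+1})\le\nu+\alpha\nu^2$. Hence $w_1$ is anchored. Since $\|\Phi_iw-w_1\|\le\alpha\delta$, Proposition 3 at $w_1$ gives
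$$\|\Phi_i^Nw_1-\Phi_i^{N+1}w\|\le2\alpha\delta .$$
Let $G_i=\|\nabla l_i(\Phi_i^Nw)\|$. At $\Phi_i^{N+1}w$, the loss $l_i$ is at most $\mathcal L_i(w)-\alpha G_i^2/2$, and its gradient has norm at most $2G_i$. Therefore
$$\mathcal L_i(w_1)\le\mathcal L_i(w)-\tfrac12\alpha G_i^2+4\alpha\delta G_i+2\alpha\delta^2\le\mathcal L_i(w)+10\alpha\delta^2 .$$
Meanwhile, $\gamma l$ decreases by at least $\gamma\alpha\,100^2/2\ge12\alpha\delta^2$.

*Meta step.* By Proposition 3, $\mathcal L$ decreases by at least $h\delta^2/2$. The term $\gamma l$ increases by at most $101\gamma h=h\delta^2/4$. So $\Psi$ decreases by at least $\alpha\delta^4/20$.

Before the step, every $g_j\le100+\nu$ by Proposition 2(a), and no restart was triggered. The step moves each $w_j$ by at most $2h$. It thus changes $g_j$ and $\mu(w_j)$ by at most $\delta^2$, and the new point is anchored.

Initially $\Psi\le(1+\gamma)l(w_{\rm in})$, and always $\Psi\ge(1+\gamma)\mathbb E_i\inf l_i$. Hence there are $O(1+\Delta/(\alpha\delta^4))$ passes through the loop, each costing $O(N)$ queries. All calls to Settle together take $O(\Delta/(\alpha\delta^2))$ steps. Finally, $\Delta/(\alpha\epsilon^2)$ is invariant under (2). ∎

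### 5.2 Proofs for Section 4

We write $O^*(X)$ for a quantity bounded in absolute value by $\Gamma^CX$, where the absolute constant $C$ does not depend on $c_0$. Only finitely many such constants occur. By the choice of $c_0$ and $\delta_0$, we may therefore assume that every $O^*(\delta)$ below is at most $\sqrt\delta$, and that $T\le\Gamma/2$. A step counts as time $\alpha$.

#### Proof of Proposition 5

By evenness, assume $s^\pm\ge0$. Let $(r_j,s_j,y_j)$ be the path of one task. We add the superscript $\pm$ when comparing the two tasks.

Let $n$ be the first index with $s_n\ge\Gamma$, and put $n=\infty$ if there is none. Before index $n$, the coordinate $s$ does not interact with $(r,y)$. From index $n$ on, $s_j\ge\Gamma$, and we use the coordinate $t=4\Gamma-s$. Terms involving $t$ are absent before index $n$.

Let $\pi_j=(q_j^r,q_j^t,p_j)$ be the gradient of the final loss with respect to $(r_j,t_j,y_j)$. With derivatives of $W=W_\pm$ evaluated along the path,
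$$\pi_N=\nabla W,\qquad\pi_j=(I-\alpha\nabla^2W)\pi_{j+1}.\tag{10}$$

**Step 1: both paths satisfy $y_j=O^*(\delta)$ and $r_N\le3+O^*(\delta)$.**

Let $\bar W(r,y)=V(r)-a(r)\vartheta(y)^2/2+\kappa y^2/2$. Let $(\bar r_j,\bar y_j)$ be its descent path from $(r,y)$, and let $\bar P(r,y)$ be its final value.

For $r\ge2$, the $r$-derivatives of $W$ and $\bar W$ lie in $[1/2,3/2]$. The region $r<3$ is forward invariant. So each path spends time $O(H)$ in the strip $S=\{2\le r\le H+8\}$, and $e^{O(H)}=O^*(1)$.

The Hessian of $\bar W$ is $O(1)$, and it is positive semidefinite unless $3\le r\le H+7$. The $(r,y)$-gradients of $W$ and $\bar W$ differ by $O(\delta)$. Thus each step adds $O(\alpha\delta)$ to the distance between the paths. While that distance is at most $1$, it is amplified only at steps with $\bar r_j\in[2,H+8]$, by a factor $1+O(\alpha)$. By induction,
$$(r_j,y_j)=(\bar r_j,\bar y_j)+O^*(\delta).$$

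For $j\ge n$, the full Hessian of $W$ is $O(1)$, and it is at least $-O(\delta)I$ outside $S$. The same holds for its $(r,y)$ block when $j<n$. Hence the entries of $\pi_j$ are $O^*(1+|y|)$. The entry $q^t$ affects the others only through $W_{ty}=O(\delta)$. Comparing (10) with the same recursion for $\bar W$, and then using (4), gives
$$\nabla_{r,y}P_\pm=\nabla\bar P+O^*(\delta)(1+|y|),\qquad\|\nabla\bar P\|=O^*(\delta)(1+|y|).\tag{11}$$

Since $\vartheta(y)\vartheta'(y)y\ge0$, we have $|\bar y_j|\ge(1-\alpha\kappa)^j|y|\ge|y|/2$. For $r\ge3$ outside $S$, the Hessian of $\bar W$ is $\operatorname{diag}(0,\kappa)$. So the product of the step matrices over the indices with $\bar r_j\ge3$ has an inverse of norm $O^*(1)$.

If $\bar r_N\ge3$, the final gradient of $\bar W$ has norm at least
$$\max\{1/2,\ \kappa|y|/2-1\}\ge\kappa(1+|y|)/8,$$
which contradicts (11). So there is a first index $m\le N$ with $\bar r_m<3$. The derivative of the final loss with respect to $\bar y_m$ is $(1-\alpha\kappa)^{N-m}\kappa\bar y_N$, of size at least $\kappa|y|/4$. Now (11) gives $y=O^*(\delta)$.

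Finally, $|y_{j+1}|\le(1+\alpha a(r_j))|y_j|+27\alpha\delta$, so every $y_j=O^*(\delta)$. In particular, $\vartheta(y)=y$ near both paths.

**Step 2: derivatives with respect to the clocks.**

Let $z$ stand for $r$ or $t$, and put $v_r=\vartheta$ and $v_t=v$. Define the *free clocks* by
$$\hat z_{j+1}=\hat z_j-\alpha v_z(\hat z_j),\qquad\hat r_0=r,\qquad\hat t_n=t_n .$$
The clock $\hat r$ is the same for both tasks. These updates are nonexpansive, and the true updates differ from them by $\alpha O^*(\delta^2)$. So $z_j=\hat z_j+O^*(\delta^2)$. Along the path, $W_{rt}=0$ and
$$W_z=v_z(\hat z_j)+O^*(\delta^2),\qquad W_{zz}=v_z'(\hat z_j)+O^*(\delta^2),\qquad W_{yy}=\kappa-a(\hat r_j)+O^*(\delta^2),$$
$$-W_{zy}=\pm\delta\vartheta'(\hat z_j)+\mathbf 1_{z=r}\,a'(\hat r_j)y_j+O^*(\delta^3).$$

By Step 1, $p_N=\kappa y_N\mp\delta b_N+O^*(\delta^2)$, where $b_j=b(r_j,s_j)\in[23,27]$. Then (10) gives $p_j=O^*(\delta)$ for all $j$.

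Put $e^z_{j,i}=\prod_{j\le m<i}(1-\alpha v_z'(\hat z_m))$. The corresponding product with $W_{zz}$ equals $e^z_{j,i}(1+O^*(\delta^2))$. Unrolling (10) gives
$$q_j^z=e^z_{j,N}\big(v_z(\hat z_N)+O^*(\delta^2)\big)+\alpha\sum_{i=j}^{N-1}e^z_{j,i}\Big(\pm\delta\vartheta'(\hat z_i)+\mathbf 1_{z=r}\,a'(\hat r_i)y_i\Big)p_{i+1}+O^*(\delta^3).\tag{12}$$
In particular, $q_j^z=e^z_{j,N}v_z(\hat z_N)+O^*(\delta^2)$.

**Step 3: the two $y$-derivatives have opposite signs.**

By (4) and (12), $e^r_{0,N}\vartheta(\hat r_N)=O^*(\delta^2)$. If $a'(\hat r_j)\ne0$, then $\hat r_i\ge3$ for $i\le j$, so $e^r_{j+1,N}=e^r_{0,N}$. Hence $a'(\hat r_j)y_jq^r_{j+1}=O^*(\delta^3)$.

Put $Z_j=\prod_{i<j}(1+\alpha a(\hat r_i)-\alpha\kappa)$. For $i\le j$, we have $1/2\le Z_j/Z_i\le e^{H+5}$. The $y$-row of (10) becomes
$$p_j=\frac{Z_{j+1}}{Z_j}p_{j+1}+\alpha f_j,\qquad f_j=\pm\delta\sum_z\vartheta'(\hat z_j)\,e^z_{j+1,N}\,v_z(\hat z_N)+O^*(\delta^3).\tag{13}$$

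We always have $|v_r|\le1$. If $\vartheta'(\hat t_j)\neq0$ for some $j$, then $|v(\hat t_N)|\le2$. Since $\vartheta'\le v_z'$, telescoping gives $\alpha\sum_j\vartheta'(\hat z_j)e^z_{j+1,N}\le1$. Thus $\alpha\sum_j|f_j|\le3.5\,\delta$, and
$$|Z_jp_j/Z_N-p_N|\le7\delta .\tag{14}$$

The forward recursion for $y$ gives
$$y_j^+-y_j^-=\alpha\delta\sum_{i<j}(b_i^++b_i^-)\frac{Z_j}{Z_{i+1}}+O^*(\delta^3).\tag{15}$$
This is at most $\delta/(2\kappa)$, because $e^H=\Gamma^{10}$. Hence $p_N^--p_N^+\ge45\delta$. On the other hand, (4) and (14) at $j=0$ give $|p_N^++p_N^-|\le15\delta$. So $\mp p_N^\pm\ge15\delta$, and (14) yields
$$\mp p_j^\pm\ge8\delta Z_N/Z_j\ge4\delta\qquad(0\le j\le N).\tag{16}$$

We record a consequence. Suppose that a free clock starts at index $0$, that $v_z$ and $v_z'$ agree with $\vartheta$ and $\vartheta'$ along it, and that $\hat z_N\le\delta^2$. Then
$$\text{the right side of (12) at }j=0,\text{ without its }a'\text{ terms, is at most }-3\delta^2.\tag{17}$$

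To see this, write $e=e^z_{0,N}$. By (16) and telescoping, the $\vartheta'$ terms sum to at most $-4\delta^2(1-e)$. If $\hat z_N\le-\delta$, the first term of (12) is at most $-4\delta^2e$, and (17) follows.

Otherwise $|\hat z_N|\le\delta$. In $[-1/2,1/2]$, the clock and the product both contract by $1-\alpha$ per step. The clock either starts in that interval or enters it at distance at least $1/4$ from $0$. In both cases $e\le4\delta$. Since $\hat z_N\le\delta^2$, the first term is at most $O^*(\delta^3)$, and (17) follows again.

**Step 4: the amplification satisfies $Z_N\ge\Gamma^9$.**

Suppose that $r\le H+5$. The clock $\hat r$ is then at most $1/2$ by time $T/4$, so $\hat r_N\le\delta^2$. Also, $a'(\hat r_j)\ge0$, and it vanishes unless $\alpha j\le H+2$.

If $\alpha j\le T/4$ and $\vartheta'(\hat z_j)\ne0$, then $|\hat z_N|\le\delta^5$. So $f_j=O^*(\delta^3)$ for $\alpha j\le T/4$. By (4) and (13), $p_{j+1}^++p_{j+1}^-=O^*(\delta^2)$ for these $j$. Then (15) and (16) give
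$$y_j^+p_{j+1}^++y_j^-p_{j+1}^-=(y_j^+-y_j^-)p_{j+1}^++O^*(\delta^3)\le O^*(\delta^3).$$
Add (12) for the two tasks and use (17). We obtain $q_0^{r,+}+q_0^{r,-}\le-5\delta^2$, which contradicts (4).

Therefore $r>H+5$. By Step 1, $\hat r_N\le4$, so the free clock crosses $[5,H+5]$ at unit speed before index $N$. Since $\alpha$ is small, $Z_N\ge\Gamma^9$.

**Step 5: the derivative in $s$.**

Assume $s_0\ge\eta/2$, and put $\zeta_j=ks_j/\Gamma$. Then $\zeta_0\ge\Gamma^{-k/4}$, and $\zeta_{j+1}=\zeta_j+\alpha k\vartheta(\zeta_j)$ for $j<n$. While $\zeta_j\le1/2$, each step multiplies it by $1+\alpha k\ge e^{\alpha k/2}$. After that, $s_j$ moves at speed at least $\Gamma/2$ until index $n$. Thus $\alpha n\le\log\Gamma$.

We claim that $q_n^t\le-\delta^2$. If $t_n\le1/2$, then $n=0$, and the claim follows from (17).

Otherwise $1/2<t_n\le3\Gamma$. The free clock reaches $[0,1/2]$ within additional time $\log\Gamma+6$. At the first such index $m$, we have $e^t_{n,m}\ge\Gamma^{-3}$. During the next $\lceil1/\alpha\rceil$ steps, $\vartheta'(\hat t_i)=1$, the sum of $\alpha e^t_{n,i}$ is at least $\Gamma^{-3}/2$, and $Z_{i+1}\le e^{\alpha(i+1)}\le\Gamma^3$.

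By (16) and Step 4, these steps contribute at most $-4\Gamma^3\delta^2$ to (12). The other terms of the sum are nonpositive. The first term is $O^*(\delta^3)$, because $e^t_{n,N}\le\delta^5$. This proves the claim.

For $j<n$, concavity gives $\vartheta(\zeta_{j+1})\le\vartheta(\zeta_j)(1+\alpha k\vartheta'(\zeta_j))$. Since $\vartheta(\zeta_n)=1$,
$$\partial_sP=-q_n^t\prod_{j<n}\big(1+\alpha k\vartheta'(\zeta_j)\big)\ge\frac{\delta^2}{\vartheta(\zeta_0)}\ge\delta^2\max\Big\{1,\frac1{ks_0}\Big\}.$$
∎

#### Proof of Proposition 6

We have $|U'|\le\Gamma$, $|U''|\le k$ and $|U'''|=O(1+k^2/\Gamma)$. The other terms of $W_\pm$ have second and third derivatives $O(1)$, and $\nabla(W_+-W_-)=O(\delta)$. The function $u-s$ is $O(\Gamma\beta)$ in $C^3$, and $k\Gamma^2\beta\le\delta^3$. The chain rule gives the stated $L$, $\rho$ and $\sigma$.

Since $U\ge0$ and $V\ge a/2$, we have $W_\pm\ge\kappa y^2/2-27\delta|y|\ge-O^*(\delta^2)$. Both losses are $O(\delta^2)$ at the initial point, so $\Delta=\delta$ is valid.

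Now suppose that $\|\nabla(\mathcal L_++\mathcal L_-)\|\le c_2\delta^2/4$.

First let $|u|\ge5\Gamma$. Both paths then stay in the region where $U$ is affine with slope $\pm1$ and $b$ does not depend on its second argument. Since $\nabla^2u=O(\Gamma\beta)$, both $\partial_s\mathcal L_+$ and $\partial_s\mathcal L_-$ equal $\operatorname{sign}(u)+O(T\Gamma\beta)$. This is impossible, so $|u|<5\Gamma$.

For $|u|\le8\Gamma$, we have $\Theta(\xi,u)=(\xi,G(\xi))+u\,\mathbf n(\xi)$. Here $\partial_u\Theta=\mathbf n$ and $\partial_\xi\Theta\perp\mathbf n$, so $\nabla u=\mathbf n(\xi)$. A gradient step on $l_-$ therefore keeps $\xi$ fixed and changes $(r,u,y)$ by exactly one gradient step on $W_-$. That path stays in $|u|\le6\Gamma$. Hence
$$\mathcal L_-=P_-(r,u(x,s),y).$$
Also, $\mathcal L_+$ is $P_+(r,s,y)$ plus a function of $x$. So Proposition 5 applies with $s^+=s$ and $s^-=u$.

Write $G=G(\xi)\ge\eta$ and $\chi=\sqrt{1+\|\nabla G(\xi)\|^2}\in[1,2]$. Let $D_\pm$ be the two derivatives in Proposition 5. Then
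$$s=G+u/\chi,\qquad|D_++D_-/\chi|\le c_2\delta^2/4 .$$

If $u\ge\eta/2$, then $s\ge\eta$ and both $D_\pm\ge\delta^2$. If $s\le-\eta/2$, then $u\le-\eta$ and both $D_\pm\le-\delta^2$. Neither case is possible, so $s<3G/2$ and $u>-3G$.

At least one of $s\ge G/2$ and $u\le-G/2$ holds. In either case, Proposition 5 gives
$$D:=-D_-/\chi\ge\frac{\delta^2}{7kG}.$$

The extra term in $l_+$ has gradient and Hessian $O(\delta^2)$. Therefore
$$\nabla_x(\mathcal L_++\mathcal L_-)=DkG\,\nabla\psi(\xi)+c_2\delta^2\Big(\frac{x}{\sqrt{1+\|x\|^2}}+O(T\delta^2)\Big).$$
Recall that $\|x-\xi\|=O(\Gamma\beta)$. If $\|\xi\|\ge1$, Lemma 9(b) shows that the component of this vector along $\xi$ is at least $c_2\delta^2/2$, which is impossible. So $\|\xi\|<1$, and the same formula gives $\|\nabla\psi(\xi)\|\le10c_2<c_\psi$. ∎

#### Proof of Theorem 7

The loss $l_+$ and the initial point do not depend on $\psi$. Since $\|x-\xi\|\le M^{-10}/2$, all derivatives of $l_-$ at a point are determined by $\psi$ on the disc of radius $M^{-10}$ about its $x$-coordinate. Put $c_3=c_2/8$. By Proposition 6 and Lemma 9(c), finding a $c_3\delta^2$-stationary point with probability $1/2$ takes more than $M/3$ queries.

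It remains to rescale to the given parameters. In (2), take
$$\delta=\frac{C_1}{c_3R},\qquad A=\frac{\sigma}{C_1\delta}=\frac{c_3\sigma^2}{C_1^2\epsilon},\qquad\tau=\frac{T}{10\log(1/\delta)} .$$
The rescaled instance has heterogeneity at most $\sigma$, accuracy $\epsilon$ and horizon $T$. Its gap is at most $A^2\tau\delta\le R\sigma^2T$. It satisfies Assumption 1 provided that
$$C_1k\le L\tau,\qquad C_1(1+k^2/\Gamma)\le\rho A\tau^2=c_3(\lambda\tau)^2/C_1^2 .$$

Choose $k=c_4\tau\min\{L,\lambda\sqrt\Gamma\}$ with $c_4$ small. The hypotheses give $\tau\min\{L,\lambda\}\ge C/10$. For large $C$, both inequalities hold and $k\ge k_0$. The unscaled stepsize is $\alpha/\tau\le1/k$, and $\delta\le\delta_0$ when $R_0$ is large.

Finally, $\log\Gamma=c_0T/(10\tau)$ and $\sqrt\Gamma\ge R^{c_0/4}$. Hence
$$\log(M/3)\ge\tfrac12c_1k\log\Gamma\ge cT\min\{L,\lambda R^{c}\}.$$
∎

#### Proof of Corollary 8

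By monotonicity in $\sigma$, it suffices to take $\sigma=K\sigma_*$ for one small and one large absolute constant $K$. Then $T=N$ and
$$\lambda T=K\log\frac1\epsilon,\qquad R=\frac{K\log(1/\epsilon)}{N\sqrt\epsilon}\in[\epsilon^{-1/4},\epsilon^{-1}].$$
So $K\le T/T_*\le4K$. The condition $\epsilon\ge e^{-cN}$ makes $N/\log R$ as large as required.

For small $K$, Theorem 4 applies. For large $K$, Theorem 7 applies, because $R\sigma^2T=K^3\sqrt\epsilon\,\log^3(1/\epsilon)/N^2\le1$. The condition $\epsilon\le N^{-C}$ makes the minimum in that theorem equal to $L=1$. Thus $\mathsf Q\ge2^{\Omega(N)}$. Proposition 1 gives $\mathsf Q\le2^{O(N)}$ for every $\sigma$. ∎

## 6. Conclusion and Future Work

The adaptation horizon that multi-step MAML can afford is governed by task heterogeneity. Below $T_*$, a constant inner stepsize is compatible with a cost linear in $N$. A constant factor above $T_*$, two nearly identical tasks can make the problem exponentially hard for every algorithm.

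Three questions remain open.

- Theorem 7 matches the exponent $LT$ of Proposition 1, up to a constant, only when $\lambda R^c\ge L$. Outside that range, we locate the threshold but do not determine the exponent above it.
- Theorem 4 uses exact derivatives and a uniform bound on heterogeneity. We have not extended it to noisy derivatives or to a variance bound.
- Algorithm 1 uses joint steps and restarts. We do not know whether unmodified MAML is efficient throughout the tractable region.

## Appendix A. An Auxiliary Lemma in the Plane

**Lemma 9.** *There is an absolute constant $c_\psi\in(0,1)$ such that, for every large integer $M$, some random smooth function $\psi:\mathbb R^2\to[0,1]$ has the following properties.*

- *(a) Its derivatives of order at most four are bounded by $M^C$.*
- *(b) $\langle\nabla\psi(\xi),\xi\rangle\ge0$ for $\|\xi\|\ge1$.*
- *(c) Suppose that an algorithm makes at most $M/3$ queries, each revealing $\psi$ on a disc of radius $M^{-10}$. With probability at least $2/3$, its output is not within $M^{-10}$ of any $\xi$ with $\|\xi\|\le1$ and $\|\nabla\psi(\xi)\|<c_\psi$.*

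**Proof.** Let $\gamma_i=0$ for integers $i\le2$. Let $\gamma_3,\gamma_4,\dots$ be independent and uniform on $[0,1/4]$. Interpolate between consecutive values using a fixed smooth monotone step of slope at most $2$ that is constant near its endpoints. This gives a smooth function $\gamma$ with $|\gamma'|\le1/2$.

Let $\varphi(z)=\exp(1-1/(1-z^2))$ for $|z|<1$, and $\varphi=0$ otherwise. Then $\varphi\ge0.7$ for $|z|\le1/2$, and $|\varphi'|\ge\varphi$ for $|z|\ge1/2$.

Choose a smooth $h\ge0$, supported in $[-2,M+1]$ and nondecreasing on $(-\infty,M]$, with $h'=5M$ on $[-1,M]$. It can be chosen so that $h$ and its first four derivatives are $O(M^2)$. Put $\omega=M^{-2}$ and
$$F(\xi)=\|\xi\|^2-h(\xi_1)\varphi(z),\qquad z=\frac{\xi_2-\gamma(\xi_1)}\omega .$$
Call the set where $h\varphi>0$ the *trench*.

*The gradient is small only at the end of the trench.* We show that $\|\nabla F\|\ge\omega$ except at trench points with $\xi_1>M$. Outside the trench, $\nabla F=2\xi$ and $\|\xi\|\ge\omega$. Inside it, $|\xi_2|\le1/2$, and the derivative along $(1,\gamma')$ is
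$$X=2\xi_1+2\xi_2\gamma'-h'\varphi .$$
There are four cases.

- If $\xi_1\le-1$, then $X\le-2$.
- If $-1\le\xi_1\le M$ and $|z|\le1/2$, then $X\le2M+1/2-3.5M\le-1$.
- If $|\xi_1|\le1$ and $|z|\ge1/2$, then $\gamma=0$. The two terms of $\partial_2F=2\xi_2-h\varphi'/\omega$ have the same sign, so $|\partial_2F|\ge\omega$.
- If $1\le\xi_1\le M$ and $|z|\ge1/2$, then either $|\partial_2F|\ge1$ or $h\varphi\le h|\varphi'|\le2\omega$. In the latter case, $h\ge2h'$ gives $X\ge2-1/2-\omega\ge1$.

*The end is hard to find.* Fix the algorithm's random seed, and let its queries reveal $F$ on discs of radius $\omega$. Treat its output as one more query. Simulate the algorithm, answering query $q$ with the function that equals $F$ for $\xi_1\le2q+2$ and equals $\|\xi\|^2$ elsewhere.

The centre $\xi$ of the $q$-th simulated query depends only on the $\gamma_i$ with $i\le2q$. Its disc can meet the trench beyond $2q+2$ only if $\xi_1>2q+1$ and $|\xi_2-\gamma(\xi_1)|\le3\omega$. For such $\xi_1$, the value $\gamma(\xi_1)$ is a convex combination of two unseen uniform variables. Its conditional density is at most $8$, so this event has probability at most $48\omega$.

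With probability at least $1-48\omega(M/3+1)\ge2/3$, the event never occurs. Then the simulation agrees with the real run. Since $2q+2\le M$ for every query, the output disc misses the end of the trench.

*Rescaling.* Put
$$f(x)=M^{-16}\big(F(M^8x)+\max h+1\big),\qquad\psi=\tanh(f^{1/4}).$$
We have $f\ge M^{-16}$. For $\|x\|\ge2M^{-7}$, the function $f$ equals $\|x\|^2$ plus a constant of size $O(M^{-14})$. Properties (a) and (b) follow.

For $2M^{-7}\le\|x\|\le1$, we have $\|\nabla f^{1/4}\|\ge c\|x\|^{-1/2}\ge c$. For $\|x\|\le2M^{-7}$, we have $f=O(M^{-14})$, and $\|\nabla f\|\ge M^{-10}$ away from the rescaled end of the trench. At those points $\|\nabla f^{1/4}\|\ge cM^{1/2}$.

Since $f\le2$ on the unit disc, $\|\nabla\psi\|\ge c_\psi$ there, except at the rescaled end of the trench. Discs of radius $\omega$ rescale to discs of radius $M^{-10}$, which proves (c). ∎
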